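# A Polynomial Gap between Deterministic and Randomized Matrix–Vector Complexity for High-Dimensional Lasso and Elastic Net Paths

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the number of matrix–vector products needed to approximate the solutions of the elastic net penalty problem, including the Lasso, for many values of its parameters. The response and the $n$ predictors have norm at most one, the number of observations is unrestricted, and the parameters range over a fixed rectangle. The objective accuracy is $\varepsilon$, and $\varepsilon^{-18}\le n\le e^{1/\varepsilon}$. Up to powers of $\ln(1/\varepsilon)$, a randomized method computes an entire path with $(\ln n)^{2/3}\varepsilon^{-2/3}$ products. We prove that every deterministic method needs at least $\varepsilon^{-2/15}$ times as many. When $\ln n\ge\varepsilon^{-1/7}$, we show that the deterministic complexity is $(\ln n)^{2/3}\varepsilon^{-5/6}$, the cost of solving independent problems on a grid. Independent solves are also deterministically optimal, throughout the above range of $n$, for parameter values at least $\varepsilon^{1/3}$ apart. We obtain corresponding results for the two-parameter solution surface and for split feasibility problems.

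**Keywords:** elastic net; inclusion problem; oracle complexity; regularization path; split feasibility problem

**MSC:** 47J25; 62J07; 68Q17; 90C25; 90C60

## 1. Introduction

Regularization replaces one problem by a family of problems. Given a monotone inclusion $0\in(T+S)u$, Taiwo and Reich [1] study the net $\{u_\tau\}$ of solutions to $0\in(T+S)u+\tau\mathcal Fu$, where $\mathcal F$ is strongly monotone. They design a version of Tseng's splitting method [2] to follow this net, apply it to a statistical learning model, and propose the study of convergence rates as a further direction.

Their model is the elastic net [3]:

$$
\min_{x\in\mathbb R^n}F_\theta(x):=\frac12\|Ax-y\|^2+\lambda\|x\|_1+\frac\tau2\|x\|^2,\qquad\theta=(\lambda,\tau).\tag{1}
$$

The case $\tau=0$ is the Lasso [4]. For fixed $\lambda$, the solutions of (1) form the net $\{u_\tau\}$ with $Tx=A^\top(Ax-y)$, $S=\lambda\partial\|\cdot\|_1$ and $\mathcal F=I$. In statistics, the whole family of solutions is needed in order to tune $\theta$. Splitting methods access $A$ only through products with $A$ and $A^\top$. We therefore ask how many such products the family requires, and whether work can be shared among its members.

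It is known that $O(\varepsilon^{-1/2})$ grid points describe a Lasso path to accuracy $\varepsilon$ [5–7]. Running an accelerated method at each point costs about $\varepsilon^{-1}$ products. The accompanying lower bounds count grid points, and do not exclude large savings from sharing products.

Much more is known about single problems. Karmarkar, O'Carroll and Sidford [8] solve an $\ell_2$-$\ell_1$ matrix game to accuracy $\delta$ with about $\delta^{-2/3}$ products, matching the deterministic lower bound of Kornowski and Shamir [9]. Lower bounds against randomized methods have been proved for such games [10] and for linear systems [11]. Randomization is known to help in finite-sum optimization [12]. We know of no earlier result of that kind for regularization paths.

Motivated by these studies, we show that the possibility of sharing work depends on randomization. Let $\mathcal R:=[1/8,1/4]\times[0,1]$. For $\Theta\subset\mathcal R$, let $N_{\rm det}(\Theta)$ and $N_{\rm ran}(\Theta)$ be the numbers of queries that deterministic and randomized methods need to solve (1) to accuracy $\varepsilon$ for all $\theta\in\Theta$ (Definition 1). We write $\lesssim$, $\gtrsim$ and $\approx$ for relations that hold up to a fixed power of $\ln(1/\varepsilon)$.

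**Theorem 1.** *Assume that $y$ and the columns of $A$ have norm at most one. Let $\varepsilon$ be smaller than an absolute constant, let $\varepsilon^{-18}\le n\le e^{1/\varepsilon}$, and put $L=\ln n$.*

*(a) If $\Theta\subset\mathcal R$ consists of $M$ points at mutual distances at least $\varepsilon^{1/3}$, then*

$$
N_{\rm det}(\Theta)\approx ML^{2/3}\varepsilon^{-1/3},\qquad N_{\rm ran}(\Theta)\lesssim M^{2/3}L^{2/3}\varepsilon^{-1/3}.
$$

*(b) If $\Theta\subset\mathcal R$ is a segment $[1/8,1/4]\times\{\tau\}$ or $\{\lambda\}\times[0,1]$, then*

$$
\min\{L^{2/3}\varepsilon^{-5/6},L^{9/10}\varepsilon^{-4/5}\}\lesssim N_{\rm det}(\Theta)\lesssim L^{2/3}\varepsilon^{-5/6},\qquad N_{\rm ran}(\Theta)\lesssim L^{2/3}\varepsilon^{-2/3}.
$$

*(c) For the whole rectangle,*

$$
\min\{L^{2/3}\varepsilon^{-4/3},L^{6/7}\varepsilon^{-9/7}\}\lesssim N_{\rm det}(\mathcal R)\lesssim L^{2/3}\varepsilon^{-4/3},\qquad N_{\rm ran}(\mathcal R)\lesssim L^{2/3}\varepsilon^{-1}.
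$$

Thus $N_{\rm det}/N_{\rm ran}\gtrsim\varepsilon^{-2/15}$ for a path and $N_{\rm det}/N_{\rm ran}\gtrsim\varepsilon^{-2/7}$ for the surface. The deterministic bounds match in (b) when $L\ge\varepsilon^{-1/7}$ and in (c) when $L\ge\varepsilon^{-1/4}$. For smaller $n$, they leave a gap.

The novelty lies in the lower bounds, which cover all deterministic methods without a linear span assumption. The upper bounds adapt known ideas, credited below, and are included to establish sharpness and the separation.

The paper is organized as follows. Section 2 contains definitions and preliminary results. Section 3 gives the two upper bounds. In Section 4, we construct a resisting oracle for many problems at once. In Section 5, we apply it to split feasibility problems and prove Theorem 1. We conclude with Section 6.

## 2. Preliminaries

We denote the Euclidean norm by $\|\cdot\|$ and the coordinate vectors by $e_a$. For an index set $E$, the vector $\mathbf 1_E$ is its indicator and $x_E$ is the restriction of $x$ to $E$. The negative part of $x$ is $x^-$. The letters $c$ and $C$ denote positive absolute constants which may change from line to line. Throughout, $n\ge3$ and $L=\ln n$. An *$\varepsilon$-solution* for $F$ is a point $x$ with $F(x)\le\min F+\varepsilon$.

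**Definition 1.** An instance consists of an unknown matrix $A\in\mathbb R^{m\times n}$ with columns of norm at most one, and a known vector $y$ with $\|y\|\le1$. A *query* $(q,q')$ returns $(Aq,A^\top q')$. Other computations are free. After its queries, a method returns a map $\theta\mapsto x_\theta$ on $\Theta$. It succeeds if every $x_\theta$ is an $\varepsilon$-solution for $F_\theta$.

The number $N_{\rm det}(\Theta)$ is the least $N$ such that, for every $m$, some deterministic method succeeds on all instances with at most $N$ queries. We define $N_{\rm ran}(\Theta)$ likewise for randomized methods that succeed with probability at least $2/3$ on each instance.

**Lemma 1** ([13]). *If $D\subset\mathbb R^n$ is nonempty, compact and convex and $G:D\to\mathbb R^n$ is continuous, then some $x\in D$ satisfies $\langle Gx,z-x\rangle\le0$ for all $z\in D$.*

**Lemma 2** ([14]). *Let $f$ be convex with a $\beta$-Lipschitz gradient with respect to some norm. Let $h$ be proper, lower semicontinuous and convex. Let $\omega$ be differentiable and $1$-strongly convex in that norm, with minimum value $0$ at $x_0\in\operatorname{dom}h$. After $k$ evaluations of $\nabla f$, the accelerated proximal gradient method with distance generating function $\omega$ returns $x_k$ such that*

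$$
(f+h)(x_k)\le(f+h)(x)+4\beta\omega(x)/k^2\qquad\forall x.
$$

**Lemma 3** ([15]). *Let $G$ be an $s\times m$ matrix with independent $N(0,1/s)$ entries, and let $g$ be a standard Gaussian vector. For every bounded $Z\subset\mathbb R^m$,*

$$
\mathbb E\sup_{z\in Z}\big|\|Gz\|-\|z\|\big|\le Cs^{-1/2}\,\mathbb E\sup_{z\in Z}|\langle g,z\rangle|.
$$

The next lemma allows us to hide a set of columns from a given list of queries.

**Lemma 4.** *Let at most $N+1$ vectors in $\mathbb R^n$ be given. Let $\nu\ge(N+1)/\eta^2$ be an integer dividing $|E|$. There are $E'\subset E$ with $|E'|=|E|/\nu$ and a vector $\phi$, supported on $E$ and orthogonal to the given vectors, such that $\|\phi-\mathbf 1_{E'}\|_\infty\le\eta$.*

**Proof.** Split $E$ into parts of size $\nu$. On one part, let $P$ be the orthogonal projection onto the span of the restricted vectors. Its trace is at most $N+1$, so some index $a$ satisfies $\|Pe_a\|^2=P_{aa}\le\eta^2$. Put $a$ into $E'$ and let $\phi=e_a-Pe_a$ on this part. $\square$

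## 3. Two Methods for Regularized Least Squares Problems

In this section, $A$ and $y$ are as in Definition 1, and

$$
F(x)=\tfrac12\|Ax-y\|^2+h(x),\tag{2}
$$

where $h$ is known, proper, lower semicontinuous and convex, with domain in $\{x:\|x\|_1\le4\}$.

The deterministic method is a level method [16]. Its analysis is a variant of the idea in [8] that a large unexplained product reveals a substantial part of $A$. We select its iterates by the following lemma, whose proof borrows Burkholder's method for martingale inequalities [17,18].

**Lemma 5.** *Let $D_0\supset\dots\supset D_J$ be nonempty compact convex subsets of $\{\|x\|_1\le4\}$. One can choose $x_k\in D_k$, depending only on $D_0,\dots,D_k$, so that*

$$
\sum_{a=1}^n\Big(\sum_{k=0}^{J-1}(x_{k+1,a}-x_{k,a})^2\Big)^{1/2}\le24L.
$$

**Proof.** Put $\sigma=4/n$, $\psi(t)=\int_0^t\operatorname{arsinh}(u/\sigma)\,du$, and

$$
U(t,S)=\sqrt{\sigma^2+t^2+S}-2\psi(t),\qquad S\ge0.
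$$

The function $g(z)=(\sigma^2+(t+z)^2+S+z^2)^{1/2}$ satisfies $g''(z)\le2/g(z)\le2\psi''(t+z)$. Hence, by concavity in $z$,

$$
U(t+z,S+z^2)\le U(t,S)+\partial_tU(t,S)z.\tag{3}
$$

Let $S_{k,a}=\sum_{i<k}(x_{i+1,a}-x_{i,a})^2$, which depends continuously on $x_k$. By Lemma 1, we can choose $x_k\in D_k$ with

$$
\sum_a\partial_tU(x_{k,a},S_{k,a})(z_a-x_{k,a})\le0\qquad\forall z\in D_k.
$$

Since $x_{k+1}\in D_k$, (3) shows that $\sum_aU(x_{k,a},S_{k,a})$ is nonincreasing. Its initial value is at most $n\sigma+4=8$. Therefore,

$$
\sum_aS_{J,a}^{1/2}\le8+2\sum_a\psi(x_{J,a})\le8+8\operatorname{arsinh}n\le24L.\qquad\square
$$

We maintain an orthogonal projection $P$ such that $Py=y$ and $PA$ is known. It gives the known lower model

$$
F_P(x):=\tfrac12\|PAx-y\|^2+h(x)=F(x)-\tfrac12\|(I-P)Ax\|^2.
$$

---

**Algorithm 1:** One Phase of the Level Method

**Initialization:** Given $P_0$ and $\Delta>0$, put $f_0=\min F_{P_0}$. Let $J$ be the least even integer with $J\ge8$ and $J^{3/2}\ge96L/\sqrt\Delta$.

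**Iterative steps:** For $k=0,\dots,J$:

**Step 1:** Put $D_k=\{x:F_{P_k}(x)\le f_0+\Delta\}$. Stop if $D_k=\emptyset$.

**Step 2:** Choose $x_k\in D_k$ by Lemma 5 and compute $r_k=(I-P_k)Ax_k$.

**Step 3:** Put $z_k=r_k/\|r_k\|$, or $z_k=0$ if $r_k=0$. Compute $A^\top z_k$ and set $P_{k+1}=P_k+z_kz_k^\top$.

**Output:** The average $\bar x$ of the points $x_k$ over the $J/2$ indices $k<J$ with the smallest values of $b_k:=|\langle A^\top z_k,x_{k+1}-x_k\rangle|$.

---

**Proposition 1.** *For $\varepsilon\le1$, a deterministic method finds an $\varepsilon$-solution for (2) with at most $CL^{2/3}\varepsilon^{-1/3}$ queries.*

**Proof.** If a phase stops in Step 1, the minimum of the model has increased by at least $\Delta$. Suppose that it does not stop. Every $x\in D_k$ satisfies

$$
\|(P_k-P_0)Ax\|^2=2(F_{P_k}(x)-F_{P_0}(x))\le2\Delta.\tag{4}
$$

Hence $\|r_k\|\le|\langle z_k,Ax_{k+1}\rangle|+b_k\le\sqrt{2\Delta}+b_k$.

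The vectors $z_k$ are orthogonal, so $\sum_k\langle z_k,Ae_a\rangle^2\le1$ for each $a$. The Cauchy–Schwarz inequality and Lemma 5 give $\sum_kb_k\le24L$. The selected indices therefore have $b_k\le48L/J$. Their residuals are orthogonal, so their average $\bar r$ satisfies

$$
\|\bar r\|\le\sqrt{2/J}\,(\sqrt{2\Delta}+48L/J)\le\sqrt{2\Delta}.
$$

Together with (4), this gives $\|(I-P_0)A\bar x\|\le2\sqrt{2\Delta}$. Since $\bar x\in D_0$, we obtain $F(\bar x)\le f_0+5\Delta$.

Start with the projection onto $\operatorname{span}\{y\}$ and a minimizer of its model. The gap between the known upper and lower bounds on $\min F$ is then at most $8$. If the gap is at most $H$, a phase with $\Delta=H/6$ reduces it to at most $5H/6$ and costs $CL^{2/3}H^{-1/3}$ queries. Summing a geometric series completes the proof. $\square$

The randomized method uses one Gaussian sketch to precondition all the problems, in the spirit of the iterative Hessian sketch [19].

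**Proposition 2.** *Consider $M$ problems of the form (2) with the same $A$, and let $\varepsilon\le1/2$. With probability at least $2/3$, a randomized method finds $\varepsilon$-solutions for all of them with at most $C(ML)^{2/3}\varepsilon^{-1/3}+CM\ln(1/\varepsilon)$ queries.*

**Proof.** Compute $GA$ with $s$ queries. Apply Lemma 3 to the image of the unit $\ell_1$ ball under $A$. By Markov's inequality, with probability at least $2/3$,

$$
\big|\|GAv\|-\|Av\|\big|\le\rho\|v\|_1\quad\forall v,\qquad\rho=C\sqrt{L/s}.
$$

On this event, the quadratic term in (2) has a $2$-Lipschitz gradient in the norm $(\|GAv\|^2+\rho^2\|v\|_1^2)^{1/2}$.

Let $p=1+1/L$. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\|\cdot\|_p$ [20], and $\|v\|_1\le e\|v\|_p$. Thus

$$
\omega(x)=\tfrac12\|GA(x-x_0)\|^2+4\rho^2L\|x-x_0\|_p^2
$$

is admissible in Lemma 2. If $x_0$ is an $H$-solution and $x^*$ is a minimizer, then $\|A(x^*-x_0)\|^2\le2H$, so $\omega(x^*)\le2H+C\rho^2L$. Hence $C(1+\rho\sqrt{L/H})$ queries produce an $H/2$-solution.

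Start at a minimizer of $h$, which is a $13$-solution, and restart repeatedly. The total cost is at most $s+CM(\ln(1/\varepsilon)+L/\sqrt{s\varepsilon})$. Choose $s=\lceil(ML)^{2/3}\varepsilon^{-1/3}\rceil$. $\square$

## 4. A Resisting Oracle for Many Problems

We give each problem its own block of columns, in which its solution is hidden along a chain of subsets. A single query can touch every block. The main difficulty is to answer it while advancing only polylogarithmically many chains on average.

**Assumption 1.** The numbers $M,N,K,d,s$ are positive integers, $T=Kd$, $0<\eta\le1/(12d)$, $\mu\ge1+\log_2N$, and $\nu=\lceil(N+1)/\eta^2\rceil$. Moreover:

(A1) $2N\mu\log_2(40M)<MT$;

(A2) $\{1,\dots,n\}$ contains disjoint *blocks* $I_1,\dots,I_M$. Each consists of $K$ *pools* of $s\nu^{d+1}$ indices each, and at least $s$ *idle* indices.

Fix any matrix $A_0$ with $n$ columns. The oracle builds

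$$
A=\begin{pmatrix}A_0\\(16\sqrt\mu)^{-1}OW\end{pmatrix},\tag{5}
$$

where $O$ has $N+2MT$ rows and orthonormal columns. The matrix $W$ is initially empty and will have at most $2MT$ rows.

At step $t$, the oracle receives $(q_t,q_t')$, appends rows to $W$, and answers using the current matrix. Each row appended at step $t$ will be orthogonal to $q_1,\dots,q_{t-1}$. The corresponding new column of $O$ is chosen orthogonal to the earlier columns and to the lower parts of $q_1',\dots,q_{t-1}'$. Consequently, all answers agree with the final matrix. This use of rotations goes back to Nemirovsky [21].

### 4.1. Chains

To *shrink* a set means to apply Lemma 4 to it, using all the vectors $q_t$ received so far, including the current one. Put $\phi_{j,0,d}=\mathbf 1_{I_j}/K$. A *node* is a triple $v=(j,k,l)$, where $j$ is a block, $1\le k\le K$ and $0\le l<d$. There are two operations.

*Opening pool $k$ of block $j$.* Shrink the pool to obtain $E_{j,k,0}$ and $\phi_{j,k,0}$. Append the *link row*

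$$
c_{j,k}=\phi_{j,k-1,d}-\phi_{j,k,0}.
$$

The node $(j,k,0)$ is born and becomes *active*.

*Retiring an active node $v=(j,k,l)$.* Shrink $E_{j,k,l}$ to obtain $E_{j,k,l+1}$ and $\phi_{j,k,l+1}$. Put $g_v=\phi_{j,k,l}-\phi_{j,k,l+1}$ and append the *node row*

$$
g_v-\sum_{v'}\alpha^v_{v'}g_{v'}.\tag{6}
$$

The sum is over previously retired nodes, and its coefficients are specified below. If $l+1<d$, the node $(j,k,l+1)$ is born and becomes active. If $l+1=d$ and $k<K$, open the next pool. Otherwise, the block is *exhausted*.

At step $0$, open the first pool of every block. A block has at most one active node, and exhausting it takes $T$ retirements. Every later link row is the difference of two vectors created in the same step, so it has the required orthogonality.

The *value* of $v=(j,k,l)$ at $q_t$, denoted by $\xi_t(v)$, is $\langle\phi_{j,k,l},q_t\rangle$ while $v$ is active and $\langle g_v,q_t\rangle$ after it retires. Retirement does not change the values at queries already received. A newborn node has value zero at all those queries.

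### 4.2. The Retirement Rule

The rule combines a determinant argument, as used for volumetric spanners and online row sampling [22,23], with the dyadic decomposition of [24].

Let $\ell(r)$ be the largest power of two dividing $r$. For $1\le r\le N$, the *class* $\mathcal C_r$ consists of the nodes which are active at the beginning of step $r$ and were born at step $r-\ell(r)$ or later. Classes have two properties:

(P1) A class contains at most one node from each block.

(P2) A node belongs to at most $\mu$ classes.

For (P2), consider a node born at step $t_0$. For each power of two $\ell$, only one $r\in(t_0,t_0+\ell]$ can have $\ell(r)=\ell$.

At step $t\ge r$, let

$$
V_r=\operatorname{span}\{(\xi_i(v))_{v\in\mathcal C_r}:i\le\min(t,r+\ell(r)-1)\}.
$$

The vectors with $i\le r-\ell(r)$ vanish, so $\dim V_r\le2\ell(r)$.

Each class carries a positive semidefinite matrix $B_r$ on $\mathbb R^{\mathcal C_r}$. It is initially zero and is always supported on retired nodes. Let $\Pi_r$ be the coordinate projection onto the retired nodes of $\mathcal C_r$, and put

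$$
\widetilde B_r=B_r+\frac1{4M}(I-\Pi_r).
$$

---

**Algorithm 2:** Step $t$ of the Resisting Oracle

**Initialization:** Form $\mathcal C_t$ and update the spaces $V_r$ using $q_t$.

**Iterative steps:** While there are $r_*\le t$, an active $v\in\mathcal C_{r_*}$ and $\xi\in V_{r_*}$ with $\xi(v)^2>\frac14\langle\widetilde B_{r_*}\xi,\xi\rangle$, do the following.

**Step 1:** Let $t_0$ be the birth step of $v$. If $t_0=t-1$, put $\alpha^v=0$. Otherwise, let $r$ maximize $\ell(r)$ over $t_0<r<t$. Choose $\alpha^v\in\mathbb R^{\mathcal C_r}$ with

$$
\alpha^v(\alpha^v)^\top\preceq\tfrac13B_r,\qquad\sum_{v'}\alpha^v_{v'}\xi_i(v')=\xi_i(v)\quad(i<t),\tag{7}
$$

and subtract $\alpha^v(\alpha^v)^\top$ from $B_r$.

**Step 2:** Retire $v$ with these coefficients.

**Step 3:** For every class $\mathcal C_{r'}$ containing $v$, add $9e_ve_v^\top+M^{-1}\Pi_{r'}$ to $B_{r'}$.

**Output:** When the loop ends, answer the query.

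---

Condition (7) says that $\alpha^v$ is supported on retired nodes and that the row (6) is orthogonal to $q_1,\dots,q_{t-1}$. The loop is finite, because nodes born at step $t$ do not yet belong to a class.

**Lemma 6.** *The choice (7) is always possible. Moreover, $\frac1{4M}I\preceq\widetilde B_r\preceq10I$, and*

$$
\|\alpha^v\|\le2,\qquad\sum_v\alpha^v(\alpha^v)^\top\preceq10\mu I,\tag{8}
$$

*where the vectors $\alpha^v$ are extended by zero to all nodes.*

**Proof.** At the end of a step, every active $v\in\mathcal C_r$ satisfies $\xi(v)^2\le\frac14\langle\widetilde B_r\xi,\xi\rangle$ on $V_r$. There are at most $M$ such nodes, so $\langle B_r\xi,\xi\rangle\ge\frac{15}{16}\langle\widetilde B_r\xi,\xi\rangle$. Hence

$$
\xi(v)^2\le\tfrac13\langle B_r\xi,\xi\rangle\qquad\forall\xi\in V_r.\tag{9}
$$

Let $r$ be chosen in Step 1. Both $r-\ell(r)$ and $r+\ell(r)$ are divisible by $2\ell(r)$, so neither lies in $(t_0,t)$. Thus $v\in\mathcal C_r$. Also, the space $V_r$ at the end of step $t-1$, which we call $V^-$, is spanned by the value vectors of all of $q_1,\dots,q_{t-1}$.

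Inequality (9) continues to hold on $V^-$ during step $t$. Indeed, an earlier retirement of a node $v'$ which uses $B_r$ subtracts $\xi(v')^2$ from the quadratic form on $V^-$, by (7), and then adds at least $9\xi(v')^2$. Other retirements can only increase the form.

By (9), the functional $B_r^{1/2}\xi\mapsto\xi(v)$ is well defined on $B_r^{1/2}V^-$ and has norm at most $3^{-1/2}$. Represent it by a vector $z$ with $\|z\|^2\le1/3$. Then $\alpha^v=B_r^{1/2}z$ satisfies (7).

Step 3 ensures that $B_r\succeq M^{-1}\Pi_r$. It is applied to a class at most $M$ times, so the sum of $B_r$ and all the matrices subtracted from it is at most $10\Pi_r$. The remaining assertions follow from this, (7) and (P2). $\square$

**Lemma 7.** *At most $2N\mu\log_2(40M)$ nodes retire in steps $1,\dots,N$.*

**Proof.** Let $\Psi$ be the product, over the existing classes, of the determinants of the quadratic forms $4M\widetilde B_r$ restricted to $V_r$. Determinants are taken in orthonormal bases, and initially $\Psi=1$. Since $4M\widetilde B_r\succeq I$, enlarging $V_r$ multiplies its determinant by a Schur complement which is at least one.

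Consider a retirement. Step 1 changes at most one determinant. By (7) and the rank-one determinant formula, it multiplies it by at least $2/3$. Steps 2 and 3 together increase $\widetilde B_{r'}$ by at least $8e_ve_v^\top$ in every class containing $v$. For $r'=r_*$, this multiplies the determinant by at least $1+8/4=3$. Thus each retirement at least doubles $\Psi$.

Finally, $\sum_{r\le N}\ell(r)\le N\mu$, and so $\Psi\le(40M)^{2N\mu}$ by Lemma 6. $\square$

### 4.3. The Main Estimate

Part (c) of the next theorem says that an output which is nearly nonnegative and concentrated on block $j$ has a large residual.

**Theorem 2.** *Suppose that Assumption 1 holds. Let $\gamma_{ij}\ge2\mu$ for $i\ne j$, and let $\Gamma>0$. For every deterministic method which makes $N$ queries and returns $x_1,\dots,x_M$, there are a matrix of the form (5) and an index $j$ with the following properties.*

*(a) The columns of $W$ have norm at most $8\sqrt\mu$.*

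*(b) Every block $I_i$ supports a probability vector $z_i$ with $\|z_i\|^2\le1/s$ and $\|Wz_i\|\le12\eta\sqrt{d\mu}$.*

*(c) The output $x=x_j$ satisfies*

$$
\frac1K\Big(\langle\mathbf 1_{I_j},x\rangle-2\sum_{i\ne j}\gamma_{ij}\|x_{I_i}\|_1\Big)\le Z\|Wx\|+4\mu\|x^-\|_1+8\mu d\eta\|x\|_1,\tag{10}
$$

*where*

$$
Z^2=2T+4\mu^2K\,\#\{i\ne j:\gamma_{ij}<\Gamma\}+8\mu^2KT/\Gamma.
$$

**Proof.** Run the method against Algorithm 2. By Lemma 7 and (A1), some block $j$ is not exhausted. Put $q_{N+1}=x_j$ and retire the active node of this block by Steps 1–3 with $t=N+1$. The proof of Lemma 6 also covers this retirement. This completes the matrix.

A bar will denote the object obtained by replacing each $\phi_{i,k,l}$, $k\ge1$, by $\mathbf 1_{E_{i,k,l}}$ and keeping all coefficients unchanged.

(a) The node rows form the matrix $(I-\mathcal A)G$, where $\mathcal A$ has rows $\alpha^v$ and $G$ has rows $g_v$. By (8), $\|I-\mathcal A\|\le5\sqrt\mu$. The vectors $\bar g_v$ are indicators of disjoint sets, and the barred link rows have columns of norm at most $2$. Hence $\|\overline We_a\|\le7\sqrt\mu$. Only two link rows and $d$ of the vectors $g_v$ can have an error in a given column. Therefore,

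$$
\|(W-\overline W)e_a\|\le2\eta+10\eta\sqrt{d\mu}\le12\eta\sqrt{d\mu}\le\sqrt\mu.\tag{11}
$$

(b) In each opened pool of block $i$, spread mass $1/K$ uniformly over the smallest set $E_{i,k,l}$ constructed there. Spread the remaining mass uniformly over the idle indices. The resulting vector $z_i$ has entries at most $1/s$. It is orthogonal to every $\bar g_v$ and every barred link row, so $\overline Wz_i=0$. Now apply (11).

(c) We construct a linear combination of the rows of $W$ with coefficient vector of norm at most $Z$.

Let $\beta=\sum\alpha^v$, where the sum is over the retired nodes of block $j$. By (P1), $\beta$ vanishes on the nodes of block $j$. By (P1) and (P2), each of its entries is a sum of at most $\mu$ nonzero terms. Thus (8) gives

$$
\|\beta\|_\infty\le2\mu,\qquad\|\beta\|^2\le4\mu T.\tag{12}
$$

Block $j$ has at most $2T$ rows. Their sum telescopes to

$$
\frac1K\mathbf 1_{I_j}-\phi_{\rm last}-\sum_v\beta_vg_v.\tag{13}
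$$

Here $\phi_{\rm last}$ was created at step $N+1$, so it is orthogonal to $x$.

We offset the last term of (13) using the link rows of the other blocks. For an opened pool $k$ of a block $i\ne j$, let $\beta_{i,k}$ be the maximum of $|\beta_v|$ over its retired nodes, or zero if it has none. Define, backwards in $k$,

$$
p_{i,k}=\Big(\max\{\beta_{i,k},p_{i,k+1}\}-\frac{\gamma_{ij}}K\Big)_+,\tag{14}
$$

with $p_{i,k}=0$ beyond the last opened pool. Then $0\le p_{i,k}\le2\mu$. Subtracting $\sum p_{i,k}c_{i,k}$ from (13), we obtain a vector

$$
W^\top\zeta=\frac1K\mathbf 1_{I_j}-\phi_{\rm last}+\chi,\qquad\chi=-\sum_v\beta_vg_v-\sum_{i\ne j}\sum_kp_{i,k}c_{i,k}.\tag{15}
$$

The vector $\chi$ is supported on the blocks other than $j$. Each entry of $\bar\chi$ on $I_i$ is $-p_{i,1}/K$ plus one of the following numbers:

- $0$, outside the sets $E_{i,k,0}$;
- $p_{i,k}-\beta_v$, on $E_{i,k,l}\setminus E_{i,k,l+1}$ for a retired node $v=(i,k,l)$;
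- $p_{i,k}-p_{i,k+1}$, on the smallest set in pool $k$.

By (14) and $\gamma_{ij}\ge2\mu$, these entries lie in $[-2\gamma_{ij}/K,4\mu]$. Counting errors as in (a) gives $\|\chi-\bar\chi\|_\infty\le4\mu d\eta+4\mu\eta\le8\mu d\eta$. Hence

$$
\langle\chi,x\rangle\ge-\frac2K\sum_{i\ne j}\gamma_{ij}\|x_{I_i}\|_1-4\mu\|x^-\|_1-8\mu d\eta\|x\|_1.\tag{16}
$$

It remains to bound $\|\zeta\|^2\le2T+\sum p_{i,k}^2$. Each block contributes at most $4\mu^2K$ to the last sum. For a second bound, unfold (14):

$$
p_{i,k}=\max_{k'\ge k}\big(\beta_{i,k'}-(k'-k+1)\gamma_{ij}/K\big)_+.
$$

A fixed $k'$ gives a positive term for at most $K\beta_{i,k'}/\gamma_{ij}$ values of $k$. Therefore,

$$
\sum_kp_{i,k}^2\le\frac K{\gamma_{ij}}\sum_k\beta_{i,k}^3.
$$

By (12), all the blocks with $\gamma_{ij}\ge\Gamma$ together contribute at most $8\mu^2KT/\Gamma$. Thus $\|\zeta\|\le Z$. Taking the inner product of (15) with $x$ and using (16), we obtain (10). $\square$

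## 5. Applications

### 5.1. Split Feasibility Problems

Let $C_1,\dots,C_M$ be known closed convex subsets of the unit $\ell_1$ ball, and let $Q=\{z:\|z\|\le\delta\}$. Assume that each of the problems

$$
\text{find }x\in C_j\text{ such that }Ax\in Q\tag{17}
$$

has a solution. We seek points $x_j\in C_j$ with $\operatorname{dist}(Ax_j,Q)\le\delta$ for all $j$.

**Theorem 3.** *Let the columns of $A$ have norm at most one, let $\delta$ be sufficiently small, and let $M\le\delta^{-2}$ and $n\ge\delta^{-13}$. Up to powers of $\ln n$, the worst-case deterministic query complexity of this task is $M\delta^{-2/3}$, whereas its randomized complexity is at most $M^{2/3}\delta^{-2/3}$.*

**Proof.** For the upper bounds, apply Propositions 1 and 2 with $y=0$, $\varepsilon=\delta^2$, and $h$ the indicator function of $C_j$.

For the lower bound, take $d=s=1$, $\mu=1+3\log_2(1/\delta)$, $\eta=\delta/\mu$ and $A_0=0$. Let $K$ be the largest integer below $(64\delta\sqrt\mu)^{-2/3}$, and let $N$ be the largest integer satisfying (A1). Then $N\le MK\le\delta^{-8/3}$ and $\nu\le\delta^{-5}$, so Assumption 1 holds.

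Let $C_j$ be the set of probability vectors on $I_j$, and apply Theorem 2 with $\gamma_{ij}=\Gamma=8\mu^2K$. Parts (a) and (b) show that $A$ is admissible and that all the problems (17) are solvable. A correct output has $\|Wx_j\|\le32\delta\sqrt\mu$. Since $Z^2=3K$, (10) gives

$$
1/K\le32\delta\sqrt{3K\mu}+8\delta\le64\delta\sqrt{K\mu},
$$

which contradicts the choice of $K$. Hence $N$ queries do not suffice. $\square$

### 5.2. Elastic Net Penalty Problem

For $\theta\in\mathcal R$, the inequality $F_\theta(0)\le1/2$ shows that every minimizer satisfies $\|x\|_1\le4$. Thus the methods of Section 3 apply. The next lemma is a version of the standard grid estimates [5–7].

**Lemma 8.** *Let $z$ be an $\varepsilon$-solution at $(\lambda,\tau)$ with $\|z\|_1\le4$, and assume that all parameters below lie in $\mathcal R$.*

*(a) At $(a\lambda,\tau)$, the point $z$ is a $(2\varepsilon+(a-1)^2)$-solution.*

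*(b) At $(\lambda,\tau')$ with $\tau'\ge\tau$, it is a $(2\varepsilon+128(\sqrt{\tau'}-\sqrt\tau)^2)$-solution.*

**Proof.** (a) Absorb the ridge term by appending $\sqrt\tau I$ to $A$ and zeros to $y$. Let $x$ be a minimizer at $(\lambda,\tau)$ and put $r=y-Ax$. Then $\|r\|\le1$. The function $b(z)=\lambda\|z\|_1-\langle A^\top r,z\rangle$ is nonnegative and vanishes at $x$. Up to a constant independent of $z$,

$$
F_{(a\lambda,\tau)}(z)=\tfrac12\|A(z-x)+(a-1)r\|^2+ab(z).
$$

For $a=1$, the right-hand side is at most $\varepsilon$. Since $0<a\le2$, the assertion follows.

(b) Let $x'$ be a minimizer at $(\lambda,\tau')$, and let $g$ be the objective gap of $z$ there. Strong convexity gives $\tau'\|z-x'\|^2\le2g$. With $\Delta=\sqrt{\tau'}-\sqrt\tau$,

$$
g\le\varepsilon+\tfrac12(\tau'-\tau)(\|z\|^2-\|x'\|^2)\le\varepsilon+8\Delta\sqrt{2g}\le\varepsilon+g/2+64\Delta^2.\qquad\square
$$

We next construct three rows which make each parameter value favor its own block. Put $y_0=(2/3,0,2/3)$.

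**Lemma 9.** *There is an absolute constant $c_0>0$ with the following property. For each $\theta=(\lambda,\tau)\in\mathcal R$, there are $b_\theta,\pi_\theta\in\mathbb R^3$, $w_\theta\in[1/3,2]$ and $\omega_\theta>0$ such that $\|b_\theta\|\le8/13$, $(b_\theta)_1\ge1/3$, and*

$$
y_0=\lambda\pi_\theta+w_\theta b_\theta+\omega_\theta e_3,\qquad\lambda(\pi_\theta)_3=\lambda+\tau\omega_\theta,\tag{18}
$$

$$
\langle b_\theta,\pi_\theta\rangle=1,\qquad0\le\langle b_{\theta'},\pi_\theta\rangle\le1-c_0\|\theta-\theta'\|^2\quad\forall\theta'\in\mathcal R.\tag{19}
$$

**Proof.** For $t\in[1/3,16/25]$, put

$$
\rho=\sqrt{4/9+\lambda^2+t^2}\in[0.74,1],\qquad f(\lambda,t)=\frac{\lambda(2t/\rho-1)}{2/3-t}.
$$

Since $f(\lambda,1/3)<0$ and $f(\lambda,16/25)>1$, we can choose $t$ with $f(\lambda,t)=\tau$. Let $u=(2/3,\lambda,t)/\rho$ and define

$$
b_\theta=\frac u{2-u_2},\qquad\pi_\theta=2u-e_2,\qquad w_\theta=(2-u_2)(\rho-2\lambda),\qquad\omega_\theta=\frac23-t.
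$$

Substitution gives (18). The stated bounds on $b_\theta$ and $w_\theta$ follow from $u_1\ge2/3$ and $0\le u_2\le3/8$.

If $u'$ corresponds to $\theta'$, then

$$
\langle b_{\theta'},\pi_\theta\rangle=1-\frac{\|u-u'\|^2}{2-u_2'}.
$$

This is nonnegative because $\langle u,u'\rangle\ge4/9$. Finally, $(\lambda,t)=\frac23(u_2,u_3)/u_1$, and $f$ is Lipschitz continuous on $[1/8,1/4]\times[1/3,16/25]$. Hence $\|\theta-\theta'\|\le C\|u-u'\|$, which proves (19). $\square$

**Theorem 4.** *Let $\varepsilon$ and $n$ be as in Theorem 1. Suppose that $\Theta\subset\mathcal R$ contains $M$ points at mutual distances at least $h\ge\sqrt\varepsilon$. Put $\kappa=1$ if these points are collinear and $\kappa=2$ otherwise. Let $T_*$ be the largest number satisfying*

$$
\frac{\varepsilon T_*^3}{L^2}\le1,\qquad\frac{\varepsilon T_*^3}{L^3}\Big(\frac{T_*\varepsilon}{h^2}\Big)^{\kappa/(\kappa+2)}\le1.\tag{20}
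$$

*Then $N_{\rm det}(\Theta)\gtrsim MT_*$.*

**Proof.** *Choice of parameters.* Put $\Lambda=\ln(1/\varepsilon)$. From (20), $h^2\ge\varepsilon$ and $L\le1/\varepsilon$, we have $\max\{L,\varepsilon^{-2/7}\}\le T_*\le1/\varepsilon$.

Passing to a maximal $\Lambda h$-separated subset loses a factor of at most $C\Lambda^2$. We may therefore assume that the points $\theta_1,\dots,\theta_M$ are $\Lambda h$-separated. In particular, $M\le1/\varepsilon$. Choose

$$
K=\Big\lceil\frac{T_*}{L\Lambda^2}\Big\rceil,\quad d=\Big\lceil\frac L{\Lambda^4}\Big\rceil,\quad s=\Big\lceil\frac4\varepsilon\Big\rceil,\quad\eta=\varepsilon^2,\quad\mu=1+2\log_2\frac1\varepsilon.
$$

Then $T_*/\Lambda^6\le T\le T_*$. Let $N$ be the largest integer satisfying (A1), so that $MT_*\lesssim N\le\varepsilon^{-2}$.

We have $\nu\le\varepsilon^{-7}$. The blocks and one additional column require

$$
1+M(Ks\nu^{d+1}+s)\le\varepsilon^{-18d}\le n
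$$

columns. The last inequality holds because either $d=1$ or $d\le2L/\Lambda^4$. Call the additional column $a_0$, and make any surplus columns idle. Assumption 1 now holds.

*The instance.* Every column of $A_0$ in block $i$ equals $b_{\theta_i}$, and column $a_0$ equals $e_3$. Let $y=(y_0,0)$ and

$$
\gamma_{ij}=\frac{c_0\|\theta_i-\theta_j\|^2}{800\varepsilon}\ge c\Lambda^2\ge2\mu\qquad(i\ne j).
$$

Put $X=T\varepsilon/h^2$ and $\Gamma=TX^{-\kappa/(\kappa+2)}$. By separation, the number of $i\ne j$ with $\gamma_{ij}<\Gamma$ is at most $C(\Gamma\varepsilon/h^2)^{\kappa/2}=CX^{\kappa/(\kappa+2)}$. Thus, for every $j$,

$$
Z^2\le C\mu^2\big(T+KX^{\kappa/(\kappa+2)}\big).\tag{21}
$$

Suppose that a deterministic method always succeeds with $N$ queries, and apply Theorem 2 to its outputs at $\theta_1,\dots,\theta_M$. The resulting instance is admissible: column $a_0$ has norm one, and the other squared column norms are at most $(8/13)^2+1/4<1$.

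*Structure of approximate solutions.* Let $\theta=\theta_j$, and omit this subscript from $b,\pi,w,\omega$. For $a\in I_i$, put $\sigma_a=\langle b_{\theta_i},\pi\rangle$, and put $\sigma_{a_0}=1$. Completing squares and using (18), we obtain

$$
\begin{aligned}
F_\theta(x)=f_0&+\tfrac12\|A_0x-wb-\omega e_3\|^2+\frac{\|Wx\|^2}{512\mu}+\lambda\sum_a(|x_a|-\sigma_ax_a)\\
&+\tfrac\tau2\|x-\omega e_{a_0}\|^2,
\end{aligned}\tag{22}
$$

where $f_0$ does not depend on $x$. All the other terms are nonnegative by (19).

At $wz_j+\omega e_{a_0}$, the first and third of these terms vanish. By Theorem 2(b), the other two sum to at most $2\eta^2d+2/s\le\varepsilon$. Hence, at the output $x=x_j$, the four terms sum to at most $2\varepsilon$. Since $\lambda\ge1/8$, this and (19) give

$$
\|Wx\|\le32\sqrt{\mu\varepsilon},\qquad\|x^-\|_1\le16\varepsilon,\qquad\sum_{i\ne j}\gamma_{ij}\|x_{I_i}\|_1\le\frac1{50}.\tag{23}
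$$

Also, $\|x\|_1\le8(1/2+\varepsilon)\le5$. The first coordinate in the first square of (22) yields

$$
\frac8{13}\sum_i\|x_{I_i}\|_1\ge wb_1-2\sqrt\varepsilon\ge\frac19-2\sqrt\varepsilon.
$$

Thus the total mass on the blocks is at least $1/6$. By (23), at most $1/100$ of it lies outside $I_j$. Consequently,

$$
\langle\mathbf 1_{I_j},x\rangle-2\sum_{i\ne j}\gamma_{ij}\|x_{I_i}\|_1\ge\frac16-\frac1{100}-32\varepsilon-\frac1{25}\ge\frac1{10}.
$$

*The contradiction.* Inequality (10) now gives

$$
\frac1{10K}\le32Z\sqrt{\mu\varepsilon}+104\mu\varepsilon\le CZ\sqrt{\mu\varepsilon}.
$$

By (21),

$$
1\le C\Lambda^3\,\varepsilon K^2\big(T+KX^{\kappa/(\kappa+2)}\big).\tag{24}
$$

If $K\ge2$, then $K\le2T_*/(L\Lambda^2)$, and (20) bounds the right-hand side of (24) by $C/\Lambda$. If $K=1$, then $X\le T=d$, and it is at most $C\Lambda^3\varepsilon d\le C\Lambda^3(\varepsilon+\Lambda^{-4})$. Both bounds are smaller than one for small $\varepsilon$. Therefore, $N$ queries do not suffice. $\square$

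**Proof of Theorem 1.** (a) Take $h=\varepsilon^{1/3}$. The number $T_*=L^{2/3}\varepsilon^{-1/3}$ satisfies both inequalities in (20), so Theorem 4 gives the lower bound. The upper bounds follow from Propositions 1 and 2, since $M\le C\varepsilon^{-2/3}$.

(b), (c) Take $h=\sqrt\varepsilon$. A segment contains $c\varepsilon^{-1/2}$ separated points, and (20) gives

$$
T_*=\min\{L^{2/3}\varepsilon^{-1/3},L^{9/10}\varepsilon^{-3/10}\}.
$$

The rectangle contains $c\varepsilon^{-1}$ separated points, and

$$
T_*=\min\{L^{2/3}\varepsilon^{-1/3},L^{6/7}\varepsilon^{-2/7}\}.
$$

Theorem 4 yields both lower bounds.

By Lemma 8, it suffices for the upper bounds to find $\varepsilon/8$-solutions on a grid with spacing $c\sqrt\varepsilon$ in $\lambda$ and $\sqrt\tau$. This grid has $O(\varepsilon^{-1/2})$ points for a segment and $O(\varepsilon^{-1})$ points for the rectangle. Apply Propositions 1 and 2. $\square$

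## 6. Conclusions

For normalized data in high dimension, we have shown that deterministic methods need polynomially more matrix–vector products than randomized ones to compute a Lasso or elastic net path. On well-separated grids, and on entire paths when $\ln n\ge\varepsilon^{-1/7}$, independent solves are deterministically optimal up to powers of $\ln(1/\varepsilon)$. In these regimes, warm starts and continuation cannot improve the worst-case exponent.

Two questions remain open. When $n$ is polynomial in $1/\varepsilon$, we locate the deterministic exponent only between $4/5$ and $5/6$ for a path, and between $9/7$ and $4/3$ for the surface. Moreover, our upper bounds count products with $A$ and $A^\top$, and it remains to be seen whether they lead to similar savings in arithmetic time.
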